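\documentclass[12pt]{amsart}
\usepackage[margin=1.3in]{geometry}
\usepackage{url}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amssymb}

\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Def}{Definition}
\DeclareMathOperator{\conc}{conc}
\DeclareMathOperator{\coll}{coll}
\newcommand{\Prob}{\mathbf{Pr}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\NB}{\mathrm{NB}}

\title[A short proof of Shapiro's bound on integer points]
{A short proof of Shapiro's bound on the number of integer points in a polytope}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $P=\{\mathbf x\geq 0: A\mathbf x=\mathbf b\}$ be a polytope that contains a point with all coordinates positive, and suppose that the columns of $A$ split into $p$ bases of $\R^m$. For integral $A$, Shapiro bounded the number of integer points in $P$ by $e^{H(X)}\big(Cp^{-m/2}+(C')^p\big)$. Here $X$ is the Barvinok--Hartigan maximum-entropy random vector, and $C$ and $C'<1$ depend on lower bounds for its parameters. His proof uses $m$-dimensional Fourier inversion and rearrangement inequalities.

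We prove this bound in about a page, for real $A$ and with $C'=0$, from the Cauchy--Schwarz inequality and a telescoping sum. The main observation is that a collision probability is midpoint log-convex in the shape parameters of negative binomial variables. Parseval's identity in one variable then recovers Shapiro's whole family of explicit constants.
\end{abstract}

\maketitle

\section{Introduction}

Counting the integer points of a polytope is difficult, so one looks for bounds that are easy to evaluate. Barvinok and Hartigan~\cite{BH} turned the count into a question about independent random variables. Let
$$P=\{\mathbf x\in\R^n:\ x_1,\ldots,x_n\geq 0,\ A\mathbf x=\mathbf b\}$$
be nonempty and bounded, where $A\in\R^{m\times n}$ and $\mathbf b\in\R^m$. Let $\mathbf z$ be the point of $P$ that maximizes the strictly concave function
$$g(\mathbf x)=\sum_{j=1}^n\big[(x_j+1)\ln(x_j+1)-x_j\ln x_j\big].$$
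Put $q_j=z_j/(1+z_j)$, and let $X=(X_1,\ldots,X_n)$ have independent geometric coordinates, with $\Prob[X_j=l]=(1-q_j)q_j^l$ for $l\in\Z_{\geq0}$. Its entropy is $H(X)=g(\mathbf z)$.

Each summand of $g$ has infinite slope at $0$. Hence the $q_j$ are all positive exactly when $P$ contains a point with all coordinates positive. In that case $\nabla g(\mathbf z)=(-\ln q_j)_j$ is orthogonal to $\ker A$, so every integer point $\mathbf x$ of $P$ satisfies
$$\Prob[X=\mathbf x]=\prod_j(1-q_j)q_j^{x_j}=\prod_j(1-q_j)q_j^{z_j}=e^{-H(X)}.$$
This is the identity of Barvinok and Hartigan:
\begin{equation}\label{eq:BH}
|P\cap\Z^n|=e^{H(X)}\,\Prob[AX=\mathbf b].
\end{equation}

The main theorem of Shapiro~\cite[Theorems 2 and 2a]{Shapiro} bounds the last probability by $Cp^{-m/2}+(C')^p$ when $A$ is integral, its columns split into $p$ bases of $\R^m$, and the $q_j$ are positive. (On the last condition, see section 3.1.) This paper gives a short, elementary proof of that theorem.

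\section{Summary of results}

\subsection{Definitions and notation}
We keep the notation of the introduction and write $\mathbf a_1,\ldots,\mathbf a_n$ for the columns of the real matrix $A$. All three theorems make the following assumption.
\begin{itemize}
\item[(H)] We have $n=pm$. For $1\leq k\leq p$, the columns indexed by the block $B_k=\{(k-1)m+1,\ldots,km\}$ are linearly independent. Finally, $q_j>0$ for all $j$.
\end{itemize}
As in~\cite{Shapiro}, let
$$q_i^\vee=\min_{1\leq k\leq p}q_{(k-1)m+i},\qquad
\alpha_i^\vee=\frac{2q_i^\vee}{(1-q_i^\vee)^2}\qquad(1\leq i\leq m).$$
If $U$ is a discrete random vector, $U'$ denotes an independent copy of it. The \emph{point concentration} and the \emph{collision probability} of $U$ are
$$\conc(U)=\max_y\Prob[U=y],\qquad \coll(U)=\Prob[U=U']=\sum_y\Prob[U=y]^2.$$

\subsection{Results}
The first result is Shapiro's Theorem 2, without the integrality hypothesis and without the exponential term.

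\begin{Thm}\label{thm:main}
Under {\rm(H)},
$$|P\cap\Z^n|\leq e^{H(X)}\,Cp^{-m/2},\qquad\text{where }C=\prod_{i=1}^m(2q_i^\vee)^{-1/2}.$$
\end{Thm}

Shapiro also gave a one-parameter family of admissible constants (his Theorem 2a). We recover all of them.

\begin{Thm}\label{thm:explicit}
Assume {\rm(H)} and let $\gamma>0$. Put
$$c_i=\max\bigg\{\frac1{\gamma^2}\ln\Big[1+\alpha_i^\vee\Big(1-\cos\frac{\gamma}{\sqrt{\alpha_i^\vee}}\Big)\Big],\ \
\frac{\ln(1+2\alpha_i^\vee)}{\alpha_i^\vee\pi^2}\bigg\},$$
$$C=\prod_{i=1}^m(2\pi c_i\alpha_i^\vee)^{-1/2},\qquad C'=\max_{1\leq i\leq m}e^{-\gamma^2c_i/2}.$$
Then $C'<1$ and
$$|P\cap\Z^n|\leq e^{H(X)}\big(Cp^{-m/2}+(C')^p\big).$$
\end{Thm}

The same argument gives a bound with no free parameter that takes every $z_j$ into account.

\begin{Thm}\label{thm:closed}
Assume {\rm(H)} and $p\geq2$. Then
$$|P\cap\Z^n|\leq e^{H(X)}\prod_{j=1}^n\big(1+2p\,z_j(z_j+1)\big)^{-1/(2p)}.$$
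\end{Thm}

This implies Shapiro's Theorem 3, an asymptotic bound for matrices whose columns repeat a single basis.

\subsection{Plan of paper}
Section 3 compares the proof with earlier ones and gives two examples. Section 4 contains the complete proof of Theorem~\ref{thm:main}. Sections 5 and 6 deduce Theorems~\ref{thm:explicit} and~\ref{thm:closed} from an inequality obtained in that proof.

\section{Discussion and examples}

Upper bounds on $\conc(AX)$ belong to Littlewood--Offord theory. For random signs, the order $p^{-1/2}$ in one dimension is due to Erd\H{o}s~\cite{Erdos}, and the order $p^{-m/2}$ for well-spread vectors is due to Hal\'asz~\cite{Halasz}. Shapiro follows Oskolkov's treatment of the latter result~\cite{Howard}. He writes $\Prob[AX=\mathbf b]$ as an integral over an $m$-dimensional torus, symmetrically rearranges the factor belonging to each basis, and computes the rearrangements by means of a covering map of tori. The proof takes six lemmas.

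Two later papers give shorter ways of replacing $p$ different bases by copies of one basis. They are the closest earlier work that we know.

Ferber, Jain and Zhao~\cite[Proposition 2.7]{FJZ} do this by Fourier inversion and H\"older's inequality. They call it the \emph{replication trick}, and it refines an argument in~\cite[Chapter 7]{TV}. Together with the Kolmogorov--Rogozin inequality it yields the order $p^{-m/2}$ for general independent coordinates with concentration bounded away from $1$; see~\cite[Remark 2.5]{FJZ}. For integral $A$, H\"older's inequality and Shapiro's change of variables on the torus would also give our inequality~\eqref{eq:key} in its integral form. Our contribution is the way that inequality is proved.

Ju\v{s}kevi\v{c}ius and Kurauskas~\cite[Lemma 1]{JK} avoid Fourier analysis. Their \emph{balancing lemma} bounds the concentration of a sum of an even number of independent discrete vectors by that of an alternating sum of copies of one of them. They repeatedly halve and reorder the sum to eliminate distributions. When two distributions remain, they run the procedure until one disappears or it cycles, and examine the case of equality.

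Both methods apply to general distributions. Ours is simpler because it uses a special property of the geometric distribution, namely that it has convolution powers of every positive real order. The first inequality of Lemma~\ref{lem:cs} below is the halving step of~\cite{JK}. The second is the familiar Cauchy--Schwarz inequality for additive energy (cf.~\cite[Section 2.3]{TV}). With real orders available, the second inequality says that a single function on the orthant is midpoint convex, and we need only evaluate that function at $p$ points. No Fourier transform, elimination procedure or case of equality is needed. The parity of $p$ also plays no role, so no basis is discarded, and the explicit constants come out for every $p$.

In place of the Kolmogorov--Rogozin inequality we use the telescoping sum behind de Moivre's formula for the mean absolute deviation; see Diaconis and Zabell~\cite{DZ}. In section 5, the idea of bounding the integrand by a Gaussian plus a constant is Shapiro's, as are the constants. No result of these papers is assumed in our proofs.

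\subsection{Examples}
Take $m=1$ and the simplex $x_1+\cdots+x_p=p$, with $p\geq2$. Here $z_j=1$, $q_j=\frac12$ and $e^{H(X)}=4^p$. The number of integer points is $\binom{2p-1}{p}\sim4^p(4\pi p)^{-1/2}$. Theorem~\ref{thm:main} gives the bound $4^pp^{-1/2}$, and Theorem~\ref{thm:closed} gives $4^p(1+4p)^{-1/2}$.

The second example explains the positivity condition in (H). The statement in~\cite{Shapiro} assumes instead that $\langle\mathbf a_j,\mathbf b\rangle>0$ for all $j$, and the proof uses this only to infer that all $q_j>0$. That inference can fail. Let $m=2$, let the $2p$ columns alternate between $(1,0)^T$ and $(1,1)^T$, and let $\mathbf b=(p,0)^T$. All the inner products equal $p$. However, the even-numbered coordinates vanish on $P$, which is a copy of the simplex above. So $(q_1^\vee,q_2^\vee)=(\frac12,0)$ for every $p$, while
$$e^{-H(X)}|P\cap\Z^n|\sim(4\pi p)^{-1/2}.$$
No bound $Cp^{-1}+(C')^p$ with $C<\infty$ and $0\leq C'<1$ can hold here. Positivity must therefore be read as a hypothesis of Shapiro's theorem. His explicit constants are defined only when it holds, so Theorems~\ref{thm:main} and~\ref{thm:explicit} cover every case in which they are defined.

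\section{Proof of Theorem 1}

\subsection{Supporting results and proof of Theorem 1}
For $s\geq0$ and $0<q<1$, the \emph{negative binomial} distribution $\NB(s,q)$ has mass function $f$ given by
$$\sum_{l\geq0}f(l)\zeta^l=\Big(\frac{1-q}{1-q\zeta}\Big)^s,\qquad f(l)=\binom{s+l-1}{l}(1-q)^sq^l.$$
With $z=q/(1-q)$, its mean is $sz$ and its variance is $sz(1+z)$. It is concentrated at $0$ when $s=0$, and it is geometric when $s=1$. The generating function shows that, for fixed $q$, the parameters $s$ add when independent variables are added.

\begin{Def}
Let $\kappa(s,q)$ be the collision probability of $\NB(s,q)$. For $w\in\R_{\geq0}^n$, let
$$S_w=N_1\mathbf a_1+\cdots+N_n\mathbf a_n,\qquad Q(w)=\coll(S_w),$$
where the $N_j$ are independent with distributions $\NB(w_j,q_j)$.
\end{Def}

Thus the sum of independent copies of $S_v$ and $S_w$ is distributed as $S_{v+w}$. Also, $AX$ is distributed as $S_{\mathbf 1}$, where $\mathbf 1=(1,\ldots,1)$.

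\begin{Lem}\label{lem:cs}
We have $\conc(AX)\leq Q(\frac12\mathbf 1)$, and $Q(v+w)^2\leq Q(2v)\,Q(2w)$ for all $v,w\in\R^n_{\geq0}$.
\end{Lem}

\begin{Lem}\label{lem:tel}
For $s>0$ and $0<q<1$, we have $\kappa(s,q)\leq(4sq)^{-1/2}$.
\end{Lem}

\emph{Proof of Theorem 1.}\quad
Since $0<Q\leq1$, the function $\ln Q$ is finite, and by Lemma~\ref{lem:cs} it is midpoint convex. Hence any points $w^{(1)},\ldots,w^{(p)}\in\R^n_{\geq0}$ with average $\bar w$ satisfy
$$p\ln Q(\bar w)\leq\sum_{k=1}^p\ln Q(w^{(k)}).$$
(This is Jensen's inequality~\cite{Jensen}, proved by Cauchy's argument. If $p$ is a power of $2$, iterate the midpoint inequality. Otherwise append copies of $\bar w$ until the number of points is a power of $2$, and cancel the added terms.)

Let $w^{(k)}$ equal $p/2$ on $B_k$ and $0$ elsewhere, so that $\bar w=\frac12\mathbf 1$. The columns indexed by $B_k$ are linearly independent. Two copies of $S_{w^{(k)}}$ therefore agree exactly when all their coefficients agree, and $Q(w^{(k)})=\prod_{j\in B_k}\kappa(p/2,q_j)$. With the first part of Lemma~\ref{lem:cs}, this gives
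\begin{equation}\label{eq:key}
\conc(AX)\ \leq\ Q(\tfrac12\mathbf 1)\ \leq\ \prod_{j=1}^n\kappa(p/2,q_j)^{1/p}.
\end{equation}
By Lemma~\ref{lem:tel}, the right side is at most
$$\prod_{j=1}^n(2pq_j)^{-1/(2p)}\leq\prod_{i=1}^m(2pq_i^\vee)^{-1/2}.$$
Now apply~\eqref{eq:BH}. $\blacksquare$

\subsection{Proofs of the lemmas}~

\emph{Proof of Lemma 1.}\quad
For independent discrete $U$ and $V$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
\Prob[U=V]=\sum_y\Prob[U=y]\,\Prob[V=y]\leq\sqrt{\coll(U)\coll(V)}.
\end{equation}
First take $U=S_{\mathbf 1/2}$ and $V=\mathbf y-S'_{\mathbf 1/2}$, where $\mathbf y\in\R^m$ is arbitrary. Then~\eqref{eq:cs} reads $\Prob[AX=\mathbf y]\leq Q(\frac12\mathbf 1)$.

Next take $U=S_v-S_v'$ and $V=S_w'-S_w$, with all four terms independent. The event $U=V$ is the event $S_v+S_w=S_v'+S_w'$, which has probability $Q(v+w)$. For four independent copies $Y_1,\ldots,Y_4$ of $S_v$,
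$$\coll(U)=\Prob[Y_1-Y_2=Y_3-Y_4]=\Prob[Y_1+Y_4=Y_2+Y_3]=Q(2v).$$
Likewise $\coll(V)=Q(2w)$, so~\eqref{eq:cs} is the second assertion. $\square$

\emph{Proof of Lemma 2.}\quad
Let $N$ have distribution $\NB(s,q)$ and mass function $f$. The recurrence $(l+1)f(l+1)=q(l+s)f(l)$ can be written as
$$(sz-l)f(l)=(1+z)\big[(l+1)f(l+1)-lf(l)\big].$$
Summing over $0\leq l\leq r$, we get
$$\sum_{l=0}^r(sz-l)f(l)=(1+z)(r+1)f(r+1)=z(r+s)f(r)\geq szf(r).$$
Since $\E N=sz$, the left side is at most
$$\E\max\{sz-N,0\}=\tfrac12\E|N-sz|\leq\tfrac12\sqrt{sz(1+z)}.$$
Thus $f(r)\leq(4sq)^{-1/2}$ for every $r$. Finally, $\kappa(s,q)=\sum_rf(r)^2\leq\max_rf(r)$. $\square$

\emph{Remark.}\quad The bound on $\conc(AX)$ holds for any independent geometric variables with $q_j>0$; maximality of the entropy enters only through~\eqref{eq:BH}. If $A$ has further columns outside the $p$ bases, conditioning on their coefficients gives the same bound. This is Corollary 2 of~\cite{Shapiro}.

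\section{Proof of Theorem 2}

We keep~\eqref{eq:key} and replace Lemma~\ref{lem:tel} by an exact formula. Put $\alpha=2q/(1-q)^2$, so that $|1-qe^{\mathrm it}|^2=(1-q)^2\big(1+\alpha(1-\cos t)\big)$. Parseval's identity for the generating function of $\NB(s,q)$ reads
\begin{equation}\label{eq:parseval}
\kappa(s,q)=\frac1{2\pi}\int_{-\pi}^{\pi}\big(1+\alpha(1-\cos t)\big)^{-s}\,dt.
\end{equation}
In particular, $\kappa(s,q)$ is nonincreasing in $q$. We need one estimate for the integrand.

\begin{Lem}\label{lem:h}
Let $\alpha,\gamma>0$, let $h(t)=\ln\big(1+\alpha(1-\cos t)\big)$, and let $c$ be the larger of the values of $h(t)/(\alpha t^2)$ at $t=\gamma/\sqrt\alpha$ and $t=\pi$. Then
$$h(t)\geq c\min\{\alpha t^2,\gamma^2\}\qquad\text{for }|t|\leq\pi.$$
\end{Lem}

\emph{Proof of Theorem 2.}\quad
Let $h_i$ be the function $h$ of Lemma~\ref{lem:h} for $\alpha=\alpha_i^\vee$. The corresponding constant $c$ is $c_i$. It is positive, so $C'<1$. By~\eqref{eq:key} and~\eqref{eq:parseval},
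$$\conc(AX)\leq\prod_{i=1}^m\kappa(p/2,q_i^\vee)
=\frac1{(2\pi)^m}\int_{[-\pi,\pi]^m}\exp\Big(-\frac p2\sum_{i=1}^mh_i(t_i)\Big)\,d\mathbf t.$$
If $\alpha_i^\vee t_i^2\leq\gamma^2$ for every $i$, Lemma~\ref{lem:h} bounds the integrand by $\exp\big(-\frac p2\sum_ic_i\alpha_i^\vee t_i^2\big)$. Otherwise $h_i(t_i)\geq c_i\gamma^2$ for some $i$. As all the $h_i$ are nonnegative, the integrand is then at most $(C')^p$. Adding the two bounds and integrating, we obtain
$$\conc(AX)\leq\prod_{i=1}^m\Big(\frac1{2\pi}\int_{\R}e^{-pc_i\alpha_i^\vee t^2/2}\,dt\Big)+(C')^p=Cp^{-m/2}+(C')^p.$$
Now apply~\eqref{eq:BH}. $\blacksquare$

\emph{Proof of Lemma 3.}\quad
The function $u=\alpha(1-\cos t)$ increases on $(0,\pi]$. Hence both factors of
$$\frac{h(t)}{\alpha t^2}=\frac{\ln(1+u)}{u}\cdot\frac12\Big(\frac{\sin(t/2)}{t/2}\Big)^2$$
are positive and decreasing there. Also $h(t)\leq h(\pi)$ for every real $t$. It follows that $c=h(\theta)/(\alpha\theta^2)$, where $\theta=\min\{\gamma/\sqrt\alpha,\pi\}$, and that $h(t)\geq c\alpha t^2$ for $|t|\leq\theta$. If $\theta<|t|\leq\pi$, then $\theta=\gamma/\sqrt\alpha$ and $h(t)\geq h(\theta)=c\gamma^2$. $\square$

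\emph{Remark.}\quad Since $1-\cos\theta\geq2\theta^2/\pi^2$ and $\alpha\theta^2\leq\gamma^2$, we also have
$$c\geq\frac{\ln(1+2\alpha\theta^2/\pi^2)}{\alpha\theta^2}\geq\frac{\ln(1+2\gamma^2/\pi^2)}{\gamma^2}.$$
Substituting this into the definitions of $C$ and $C'$ gives the upper bounds on these constants in~\cite[Theorem 2b]{Shapiro}.

\section{Proof of Theorem 3}

For $p\geq2$ and $u\geq0$, Bernoulli's inequality gives $(1+u)^{p/2}\geq1+pu/2$. So by~\eqref{eq:parseval},
$$\kappa(p/2,q)\leq\frac1{2\pi}\int_{-\pi}^{\pi}\frac{dt}{1+\frac{p\alpha}{2}(1-\cos t)}=\frac1{\sqrt{1+p\alpha}}.$$
Since $\alpha=2z(z+1)$, the theorem follows from~\eqref{eq:key} and~\eqref{eq:BH}. $\blacksquare$

\emph{Remark.}\quad Suppose in addition that $\mathbf a_{(k-1)m+i}=\mathbf a_i$ for all $k$ and $i$. The maximizer $\mathbf z$ is unique, so $z_{(k-1)m+i}=z_i$. Moreover,
$$\frac\pi6\big(\lfloor z+1\rfloor^2-1\big)\leq\frac\pi6\,z(z+2)\leq2z(z+1)\qquad(z\geq0).$$
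Theorem~\ref{thm:closed} therefore gives, for every $p\geq2$,
$$|P\cap\Z^n|\leq e^{H(X)}\prod_{i=1}^m\Big(\frac{\pi p}6\big(\lfloor z_i+1\rfloor^2-1\big)\Big)^{-1/2},$$
where the right side is infinite if some $z_i<1$. Theorem 3 of~\cite{Shapiro} asserts this inequality asymptotically as $p\to\infty$.

\end{document}
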